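# First-order Methods for Vector Optimization Problems with One Well-conditioned Scalarization: The Price of Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of a vector optimization problem (VOP) is governed by its worst scalarization. Enlarging the order cone lowers it, in the limit to that of the best scalarization, but the right enlargement is usually unknown. We determine what it costs not to know it. Suppose that all normalized scalarizations of a map into $\mathbb R^m$ have $\Lambda$-Lipschitz gradients, and that a single unknown one is $1$-strongly convex and $\kappa$-smooth. The others may be nonconvex. For every order cone, we find an $\varepsilon$-stationary point with $O(m\ln(4\Lambda)\sqrt\kappa\ln(2\kappa/\varepsilon))$ evaluations of the map and its Jacobian. We then prove matching lower bounds for deterministic methods in high dimension, when $\kappa$ exceeds an absolute constant and $\ln(1/\varepsilon)$ exceeds a constant multiple of $\ln^2(m\Lambda)$. In this range the complexity is the scalar complexity $\sqrt\kappa\ln(1/\varepsilon)$ multiplied by a price. For every cone, the price is $\Theta(m\ln\Lambda)$ if $\Lambda\ge m^2$. If $\Lambda=\kappa$, it is determined by a separation game on the base of the dual cone. For the Pareto cone with $\Lambda=\kappa$, it is $\Theta(\kappa^2\ln m)$ when $m\ge\kappa^3$, and $\Theta(\sqrt m)$ for $m\le\kappa^2$ convex objectives. For $1$-strongly convex objectives it is $\Theta(\min\{m,\sqrt{\Lambda/\kappa}\})$. In contrast, deterministic methods that must dominate their starting point need $\Omega(\varepsilon^{-1/4})$ evaluations, even for two convex objectives and $\kappa=1$.

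## 1 Introduction

We study the unconstrained vector optimization problem
$$\min\nolimits_K F(x),\tag{VOP}$$
where $F:\mathbb R^n\to\mathbb R^m$ is differentiable, $m\ge2$, and $K$ is an *order cone*, that is, a closed, convex, pointed cone with nonempty interior. Fix $e\in\operatorname{int}K$ and let $C=\{c\in K^*:\langle c,e\rangle=1\}$ be the corresponding base of the dual cone. We call $c\in C$ a *weight* and $f_c=\langle c,F\rangle$ a *scalarization*. Multiobjective problems are the case $K=\mathbb R^m_+$, $e=\mathbf 1$, in which $C$ is the unit simplex $\Delta_m$.

A main argument for the descent methods of Fliege and Svaiter (2000) and Graña Drummond and Svaiter (2005) is that they need no weights. This matters because poorly chosen weights can give a useless scalar problem (Fliege et al., 2009). However, the standard linear rates of these methods depend on the least favorable objective (Fliege et al., 2019; Tanabe et al., 2023). With scaling and acceleration, Chen et al. (2024b) obtain a rate governed by the square root of the largest condition number among the objectives. The lower bounds of Sampaio (2025) embed scalar instances, and so do not grow with $m$.

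Chen et al. (2024a) introduced a condition number for a general order cone. They observed that it can only decrease when the cone is enlarged, and suggested using a larger cone to accelerate first-order methods. The possible gain is unbounded. The best enlargement gives the condition number of the *best* scalarization (Proposition 2.1), which can be small even if no objective is convex. But choosing that enlargement amounts to knowing good weights. This raises the following question:

$$\textit{Can a method attain the rate of the best enlarged cone without knowing it, and at what price?}\tag{Q}$$

Assume that some unknown scalarization is $1$-strongly convex and $\kappa$-smooth, and that all scalarizations have $\Lambda$-Lipschitz gradients. Our contributions are as follows.

(i) We give a scheme that learns an enlarged cone from failed runs of an accelerated method. It reaches approximate stationarity at a linear rate for every order cone, with no convexity assumption on the other scalarizations (Theorem 3.1). A variant needs no curvature constants (Theorem 3.2). No deterministic $K$-descent method has such a guarantee (Proposition 4.1).

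(ii) We prove that the cost of searching for weights *multiplies* the cost of scalar optimization, although each oracle call reveals the gradients of all scalarizations (Theorem 4.1).

(iii) We determine the resulting factor. For deterministic methods in high dimension, large $\kappa$ and small $\varepsilon$ (Assumption 2.1), the complexity equals $\sqrt\kappa\ln(1/\varepsilon)$ times the following price, up to absolute constants.

| Cone | Scalarizations | Range | Price | Theorem |
|---|---|---|---|---|
| any | possibly nonconvex | $\Lambda\ge m^2$ | $m\ln\Lambda$ | 5.1 |
| any | possibly nonconvex | $\Lambda=\kappa$ | between $1+\mathfrak M(4/\kappa)$ and $1+\mathfrak M(1/(4\kappa))$ | 5.2 |
| $\mathbb R^m_+$ | possibly nonconvex | $\Lambda=\kappa$, $m\ge\kappa^3$ | $\kappa^2\ln m$ | 6.1 |
| $\mathbb R^m_+$ | all convex | $\Lambda=\kappa$, $m\le\kappa^2$ | $\sqrt m$ | 6.2 |
| $\mathbb R^m_+$ | all $1$-strongly convex | $\Lambda\ge\kappa$ | $\min\{m,\sqrt{\Lambda/\kappa}\}$ | 6.3 |

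Here $\mathfrak M(\gamma)$ is the length of a separation game on $C$ with margin $\gamma$ (Definition 5.1).

Several ingredients come from earlier work. Running an accelerated method until its assumptions are refuted is the idea of Carmon et al. (2017). Kunstner et al. (2023) use failed steps as cutting planes to learn a diagonal preconditioner. Efroni et al. (2025) adapt weights to improve the curvature of convex objectives with a common minimizer. Definite combinations of two nonconvex quadratics are central to the generalized trust region problem (Wang and Kılınç-Karzan, 2022). Zoll and Grimmer (2025) obtain rates in terms of curvature aggregated at the optimal multiplier of a prescribed convex composition. Our lower bounds start from the tridiagonal quadratic and the resisting oracle of Nemirovski and Yudin (1983) and Nesterov (2004). The new step is to localize many such quadratics along the stationary set, so that work done for one weight is useless for the others.

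Section 2 fixes the model. Section 3 presents the algorithms and Section 4 the lower-bound construction. Sections 5 and 6 treat general cones and the Pareto cone, respectively. Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$, $\mathbf 1_I$ for the indicator vector of $I$, and $\|a\|_e=\max_{c\in C}|\langle c,a\rangle|$. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants only.

Take $m$ points of $C$ with the largest absolute determinant as a basis for the weights, and use the dual basis in the objective space. By Cramer's rule, in these coordinates
$$\Delta_m\subset C\subset[-1,1]^m,\qquad e=\mathbf 1,\qquad \|a\|_\infty\le\|a\|_e. \tag{1}$$
The problem classes and their complexities do not depend on the coordinates, so we assume (1) unless stated otherwise.

### 2.1 Vector optimization

We write $a\preceq_Kb$ if $b-a\in K$. A point $x$ is *efficient* if $F(y)\preceq_KF(x)$ implies $F(y)=F(x)$. It is *weakly efficient* if no $y$ satisfies $F(x)-F(y)\in\operatorname{int}K$. The starting point is $0$ throughout. Put
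$$\mathcal G(x)=\min_{c\in C}\|\nabla f_c(x)\|,\qquad G_F=\max_{c\in C}\|\nabla f_c(0)\|.$$
The number $\mathcal G(x)$ is the length of the $K$-steepest descent direction. It vanishes at weakly efficient points, and only there if all scalarizations are convex.

**Definition 2.1.** For $\varepsilon\in(0,1)$, a point $x$ is *$\varepsilon$-stationary* if $\mathcal G(x)\le\varepsilon G_F$.

**Remark 2.1.** If all $\nabla f_c$ are $\Lambda$-Lipschitz, every point within distance $\varepsilon G_F/\Lambda$ of a weakly efficient point is $\varepsilon$-stationary. Our lower bounds therefore also apply to approximating the solution set. If all $f_c$ are $1$-strongly convex, an $\varepsilon$-stationary point lies within $\varepsilon G_F$ of the unique minimizer of some $f_c$, which is efficient. For nonconvex problems we claim stationarity only.

### 2.2 Curvature vectors and enlarged cones

**Definition 2.2.** The *curvature vector* of $F$ at a pair $x\ne y$ is
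$$a_F(x,y)=\frac{2\,[F(y)-F(x)-JF(x)(y-x)]}{\|y-x\|^2}\in\mathbb R^m .$$
The set of all curvature vectors is denoted by $\mathcal H(F)$.

Thus $f_c$ is $\mu$-strongly convex and $L$-smooth exactly when $\mu\le\langle c,a\rangle\le L$ on $\mathcal H(F)$. Let $\kappa(f_c)$ be the least such ratio $L/\mu$ with $\mu>0$, or $\infty$ if there is none. Likewise, all $\nabla f_c$ are $\Lambda$-Lipschitz exactly when $\|a\|_e\le\Lambda$ on $\mathcal H(F)$. In that case, for $c^*\in C$ and $\tau\in[0,1]$,
$$|\langle c-c^*,a\rangle|\le2\tau\Lambda\qquad\text{for all } c\in c^*+\tau(C-c^*),\ a\in\mathcal H(F).\tag{2}$$

For an order cone $K'$, define
$$\kappa_{F,K'}=\inf_{\boldsymbol\mu,\boldsymbol\ell}\ \max_{c\in K'^*\setminus\{0\}}\frac{\langle c,\boldsymbol\ell\rangle}{\langle c,\boldsymbol\mu\rangle},$$
where $\boldsymbol\mu,\boldsymbol\ell\in\operatorname{int}K'$ satisfy $\boldsymbol\mu\preceq_{K'}a\preceq_{K'}\boldsymbol\ell$ on $\mathcal H(F)$. This is the condition number of Chen et al. (2024a) whenever their extremal moduli exist.

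**Proposition 2.1.** *If $\mathcal H(F)$ is bounded, then $\inf_{K'\supset K}\kappa_{F,K'}=\inf_{c\in C}\kappa(f_c)$.*

*Proof.* If $K'\supset K$, then $K'^*$ contains a weight $c$, and $\kappa(f_c)\le\kappa_{F,K'}$. Conversely, let $f_{c^*}$ be $\mu$-strongly convex and $L$-smooth, and let $\Lambda$ bound $\|a\|_e$ on $\mathcal H(F)$. The dual cone of $c^*+\tau(C-c^*)$ is an order cone containing $K$. By (2), the vectors $(\mu-2\tau\Lambda)e$ and $(L+2\tau\Lambda)e$ are admissible for it when $\tau>0$ is small. Let $\tau\to0$. ∎

### 2.3 Oracle complexity

Let $1\le\kappa\le\Lambda$ and $Z\in\{\mathbb R^m,\ K,\ e+K\}$. For $c\in C$ define the compact convex set
$$H(c)=\{a\in Z:\ \|a\|_e\le\Lambda,\ 1\le\langle c,a\rangle\le\kappa\}.$$
The class $\mathcal F_Z(\kappa,\Lambda)$ consists of all differentiable $F$, in any dimension $n$, such that $\mathcal H(F)\subset H(c^*)$ for some $c^*\in C$. The choice $Z=\mathbb R^m$ imposes no further condition. The choices $Z=K$ and $Z=e+K$ make all scalarizations convex and $1$-strongly convex, respectively.

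A method knows $C,Z,\kappa,\Lambda,n$ and $\varepsilon$, but not $c^*$. One *call* at $x$ returns $F(x)$ and $JF(x)$, and other computations are not counted. Let $\mathcal N_Z(\kappa,\Lambda,\varepsilon)$ be the least $N$ such that some deterministic method, on every $F$ in the class, queries an $\varepsilon$-stationary point within $N$ calls. Allowing an unqueried output would change this number by at most one. The *price* is
$$\mathcal P_Z(\kappa,\Lambda,\varepsilon)=\frac{\mathcal N_Z(\kappa,\Lambda,\varepsilon)}{\sqrt\kappa\,\ln(1/\varepsilon)}.$$
We omit the subscript when $Z=\mathbb R^m$. The two-sided results use the following assumption.

**Assumption 2.1.** We have $\Lambda\ge\kappa\ge\kappa_0$ and $\ln(1/\varepsilon)\ge A_0\ln^2(m\Lambda)$, where $\kappa_0\geq128$ and $A_0$ are sufficiently large absolute constants.

Under this assumption, $\ln(m\Lambda/\varepsilon)\asymp\ln(1/\varepsilon)$.

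## 3 Cone enlargement with first-order information for VOPs

### 3.1 A cone enlargement scheme

The basic step runs Nesterov's method on one scalarization and then checks the inequalities used in its analysis.

> **Algorithm 1: Test$(c,\mu,L)$**
>
> 1. Put $f=f_c$, $\tau=\sqrt{\mu/L}$, $N=\lceil 2\tau^{-1}\ln(2L/(\mu\varepsilon))\rceil$ and $x_0=z_0=0$.
> 2. For $k=0,\dots,N-1$, set
> $$y_k=\frac{x_k+\tau z_k}{1+\tau},\qquad x_{k+1}=y_k-\frac1L\nabla f(y_k),\qquad z_{k+1}=(1-\tau)z_k+\tau y_k-\frac\tau\mu\nabla f(y_k).$$
> 3. Also query $x_0,\dots,x_N$ and $\bar x=x_N-\nabla f(x_N)/L$.
> 4. If $\|\nabla f(x_N)\|\le\varepsilon\|\nabla f(0)\|$, return the $\varepsilon$-stationary point $x_N$.
> 5. Otherwise return a *witness*: the curvature vector $a$ of a pair of queried points, with $\langle c,a\rangle\notin[\mu,L]$.

**Lemma 3.1.** *For every differentiable $F$ and $0<\mu\le L$, the witness in Step 5 exists. The test makes $O(\sqrt{L/\mu}\,\ln(2L/(\mu\varepsilon)))$ calls.*

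*Proof.* Suppose there is no witness. Then the inequalities of $\mu$-strong convexity and $L$-smoothness hold between any two queried points. Fix a queried point $w$, and let $g=\nabla f(y_k)$. Using $\tau(z_k-y_k)=y_k-x_k$ and convexity of the squared norm,
$$\begin{aligned}
\tfrac\mu2\|z_{k+1}-w\|^2&-(1-\tau)\tfrac\mu2\|z_k-w\|^2\\
&\le\tau\big[\langle g,w-y_k\rangle+\tfrac\mu2\|w-y_k\|^2\big]+(1-\tau)\langle g,x_k-y_k\rangle+\tfrac1{2L}\|g\|^2\\
&\le\tau[f(w)-f(y_k)]+(1-\tau)[f(x_k)-f(y_k)]+f(y_k)-f(x_{k+1}).
\end{aligned}$$
Hence $E_k(w)=f(x_k)-f(w)+\frac\mu2\|z_k-w\|^2$ satisfies $E_N(w)\le(1-\tau)^NE_0(w)$.

Taking $w=0$ gives $f(x_N)\le f(0)$. Therefore $f(\bar x)\le f(0)$, and so $\|\bar x\|\le2\|\nabla f(0)\|/\mu$. Taking $w=\bar x$ now gives
$$\frac{\|\nabla f(x_N)\|^2}{2L}\le E_N(\bar x)\le(1-\tau)^N\|\nabla f(0)\|\,\|\bar x\|\le\frac2\mu(1-\tau)^N\|\nabla f(0)\|^2 .$$
By the choice of $N$, the test stops in Step 4. ∎

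> **Algorithm 2: Cone enlargement scheme for VOPs**
>
> Data: test constants $\mu,L$, and $C_1=C$. For $t=1,2,\dots$:
>
> 1. Choose a weight $c_t$ from the witnesses found so far.
> 2. Run Test$(c_t,\mu,L)$. If it returns a point, stop.
> 3. Otherwise record its witness $a_t$ and put $C_{t+1}=\{c\in C_t:\mu\le\langle c,a_t\rangle\le L\}$.

The dual cones of $C_1\supset C_2\supset\cdots$ form an increasing sequence that starts at $K$. The rule in Step 1 depends on the problem class.

### 3.2 Convergence analysis

For a general cone we use centers of gravity. By Grünbaum (1960), a closed half-space whose interior misses the centroid of a convex body contains at most a fraction $1-\exp(-1)<\exp(-1/3)$ of its volume.

**Theorem 3.1.** *Let $F\in\mathcal F(\kappa,\Lambda)$. Run Algorithm 2 with test constants $(1/2,2\kappa)$, taking $c_t$ to be the centroid of $C_t$. Then at most $3(m-1)\ln(4\Lambda)$ tests fail, and an $\varepsilon$-stationary point is found within*
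$$O\big(m\ln(4\Lambda)\,\sqrt\kappa\,\ln(2\kappa/\varepsilon)\big)$$
*calls.*

*Proof.* By (2), the set $c^*+(4\Lambda)^{-1}(C-c^*)$ lies in every $C_t$. Its volume relative to $C$ is $(4\Lambda)^{-(m-1)}$. After a failure, $C_{t+1}$ lies in a half-space that misses $c_t$, so the volume is multiplied by at most $\exp(-1/3)$. This bounds the number of failures, and Lemma 3.1 bounds the cost of each test. ∎

The curvature constants need not be known.

**Theorem 3.2.** *There is a deterministic method, given only $C$ and $\varepsilon$, with the following property. Suppose that all $\nabla f_c$ are $\Lambda$-Lipschitz and that some $f_{c^*}$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. Then the method finds an $\varepsilon$-stationary point within*
$$O\big(m\ln(4\Lambda/\mu)\,\sqrt\kappa\,\ln^2(2\kappa)\,\ln(2\kappa/\varepsilon)\big)$$
*calls.*

*Proof.* Two calls give a curvature vector $a_0$, and $\mu\le\|a_0\|_e\le\Lambda$. For each $j\ge1$, process $j$ starts from the region $C\times[0,\|a_0\|_e]$. At the centroid $(c,s)$ of its region it runs Test$(c,s,4^js)$. After a witness $a$ it keeps the pairs $(c',s')$ with $s'\le\langle c',a\rangle\le4^js'$. It is dropped if the remaining volume is zero.

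Let $j$ be the least integer with $4^j\ge6\kappa$. By (2), process $j$ never removes a point of
$$\big(c^*+\tfrac{\mu}{4\Lambda}(C-c^*)\big)\times[\mu/4,\mu/2].$$
This set has relative volume at least $(\mu/(4\Lambda))^m$. So process $j$ succeeds after at most $3m\ln(4\Lambda/\mu)$ failures.

Interleave the processes by giving process $j$ one call in round $i$ whenever $j^2$ divides $i$. The first $i$ rounds use at most $2i$ calls. The overhead is thus a factor $2j^2=O(\ln^2(2\kappa))$. ∎

**Remark 3.1.** The bound holds for all admissible $c^*$ simultaneously. By Proposition 2.1, the method therefore competes with every enlargement of the order cone. This answers the first half of (Q).

## 4 Lower complexity bounds for VOPs

### 4.1 Chains and the failure of descent methods

For $z\in\mathbb R^T$ we use the conventions $z_0=1$ and $z_{T+1}=0$, and put
$$d(z)=\frac12\Big(\sum_{i=0}^T(z_i-z_{i+1})^2\Big)^{1/2}>0 .$$
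The $i$-th partial derivative of $d^2/2$ is $(2z_i-z_{i-1}-z_{i+1})/4$. Its Hessian $B$ has eigenvalues $\sin^2\frac{\pi i}{2(T+1)}$, $i\in[T]$. Hence
$$(T+1)^{-2}I\preceq B\preceq\big(1-(T+1)^{-2}\big)I.\tag{3}$$

**Lemma 4.1.** *Let $0\le\bar v\le1/4$ and $|\xi|\le(1+\bar v)/(1-\bar v)$. If $|z_T|\le\beta$ and $|z_{i-1}-2\xi z_i+z_{i+1}|\le\beta$ for all $i\in[T]$, then*
$$\beta\ge(T+1)^{-2}\exp(-3T\sqrt{\bar v}).$$

*Proof.* Let $Q_0=1$, $Q_1=2\xi$ and $Q_{i+1}=2\xi Q_i-Q_{i-1}$. Solving the recurrence backwards gives
$$1=z_0=Q_Tz_T+\sum_{i=1}^TQ_{i-1}(z_{i-1}-2\xi z_i+z_{i+1}).$$
We have $Q_i=\sum_{l=0}^i\lambda_1^l\lambda_2^{i-l}$, where $\lambda_1,\lambda_2$ are the roots of $\lambda^2-2\xi\lambda+1$. Both roots have modulus at most $(1+\sqrt{\bar v})/(1-\sqrt{\bar v})\le\exp(3\sqrt{\bar v})$. Thus $|Q_i|\le(T+1)\exp(3T\sqrt{\bar v})$ for $i\le T$, and the claim follows. ∎

We first show that descent with respect to the original cone must be given up.

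**Proposition 4.1.** *Let $K=\mathbb R^2_+$. Suppose that a deterministic method, on every $F\in\mathcal F_K(1,1)$, queries within $T$ calls an $\varepsilon$-stationary point $x$ with $F(x)\preceq_KF(0)$. Then $T\ge(400\varepsilon)^{-1/4}$.*

*Proof.* Suppose $\varepsilon<1/(400T^4)$, and put $r=1/(4T^2)$. For $(p,y)\in\mathbb R\times\mathbb R^{2T}$ let
$$F_1=\tfrac12(p-1)^2+\tfrac12\|y\|^2,\qquad F_2=\tfrac12p^2+\tfrac12r^2d(z)^2,\qquad z=U^\top y/r,$$
where $U$ has $T$ orthonormal columns. Then $F\in\mathcal F_K(1,1)$ and $G_F=1$.

Choose the $i$-th column after seeing the $i$-th query, orthogonal to the $y$-parts of the first $i$ queries. The $i$-th answer then depends only on the first $i$ columns, and $z_T=0$ at all $T$ queries.

Suppose a query satisfies $F_2\le F_2(0)=r^2/8$ and $\|\nabla f_c\|\le\varepsilon$ for $c=(\lambda,1-\lambda)$. Then $|p|\le r/2$ and $|p-\lambda|\le\varepsilon$, so $\lambda\le r$. The $y$-part of the gradient shows that Lemma 4.1 applies with $\xi=(1+\lambda)/(1-\lambda)$, $\bar v=r$ and $\beta=16\varepsilon/(3r)$. It gives $64T^2\varepsilon/3\ge\exp(-3/2)/(4T^2)$, a contradiction. ∎

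This covers all deterministic first-order $K$-descent methods, whatever base, surrogate or line search they use.

The main construction needs a bounded version of $d^2/2$. Given $\delta\in(0,1)$, choose a smooth function $\Theta$ on $[0,\infty)$ such that

- $\Theta(s)=s^2/2$ for $s\le(T+1)^2$;
- $\Theta$ is constant for $s\ge6(T+1)^2/\delta$;
- $0\le\Theta'(s)\le s$ and $-\delta\le\Theta''(s)\le1$ for all $s$.

To obtain it, let $\Theta'$ level off and then decrease slowly to zero. Put $\psi_T=\Theta\circ d$. The function $d$ is the norm of an affine map whose linear part has norm at most one. Therefore
$$-\delta I\preceq\nabla^2\psi_T\preceq I.\tag{4}$$
Both $\psi_T$ and $\|\nabla\psi_T\|$ are bounded by a polynomial in $T/\delta$. If $z_l=0$ for all $l\ge i$, then $\nabla\psi_T(z)$ is supported on the first $i$ coordinates.

Define the $1$-Lipschitz function
$$v(\rho)=\min\{\rho,1/\rho\}\quad(\rho>0),\qquad v(\rho)=0\quad(\rho\le0).$$
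It is the inverse condition number of a function whose curvature ranges between $1$ and $\rho$.

**Lemma 4.2.** *Let $v(\rho)\le\bar v\le1/4$ and $\theta=\frac18(T+1)^{-2}\exp(-3T\sqrt{\bar v})$. If $\|z+(\rho-1)\nabla\psi_T(z)\|\le\theta$, then $|z_T|>\theta$.*

*Proof.* The vector in the hypothesis is
$$g=(I+sB)z-\tfrac s4\mathbf 1_{\{1\}},\qquad s=(\rho-1)\,\Theta'(d(z))/d(z).$$
Suppose first that $s>-1$. By (3), $I+sB\succeq\max\{1,|s|\}(T+1)^{-2}I$. Hence $\|z\|\le(T+1)^2(\theta+1/4)$ and $d(z)\le\|z\|+1/2\le(T+1)^2$. This forces $s=\rho-1$. If instead $s\le-1$, then $v(1+s)=0$.

In both cases $v(1+s)\le\bar v$. Consequently $|s|\ge3/4$, and $\xi=1+2/s$ satisfies $|\xi|\le(1+\bar v)/(1-\bar v)$. Moreover
$$g_i=-\tfrac s4(z_{i-1}-2\xi z_i+z_{i+1}).$$
If $|z_T|\le\theta$, then Lemma 4.1 with $\beta=16\theta/3$ gives $16\theta/3\ge8\theta$, which is false. ∎

### 4.2 From a game on the base to oracle complexity

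Put $\eta=(m\Lambda)^{-4}$. The following notion involves only the objective space.

**Definition 4.1.** A *delaying strategy* of length $M$ for $\mathcal F_Z(\kappa,\Lambda)$ consists of a number $\nu\in\{2,\kappa/2\}$ and a rule that answers any weights $c_1,\dots,c_M$, one at a time, with vectors $a_1,\dots,a_M$ satisfying two conditions.

(D1) If $j_t$ is the number of indices $s\le t$ with $\|c_s-c_t\|_\infty\le\eta$, then
$$v\big(\langle c_t,a_t\rangle/\nu\big)\le\frac{16}{\kappa Mj_t}.$$

(D2) For some $c^*\in C$, which may depend on the whole play, $H(c^*)$ contains the $\|\cdot\|_e$-balls of radius $\eta$ around $a_1,\dots,a_M$.

Thus each answer makes the proposed weight badly conditioned, while some weight remains well conditioned.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and that $\mathcal F_Z(\kappa,\Lambda)$ has a delaying strategy of length $M$, where $0\le M\le m\Lambda$. Then*
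$$\mathcal N_Z(\kappa,\Lambda,\varepsilon)\ge\frac{M+1}{600}\,\sqrt\kappa\,\ln(1/\varepsilon).$$
*The hard maps are infinitely differentiable, and $n$ is polynomial in $m$, $\Lambda$ and $\ln(1/\varepsilon)$.*

The variable will be $x=(p,y)$, where stationarity for a weight $c$ forces $p\approx c$. Each small region of values of $p$ carries its own sequence of hidden chains. The first chain says nothing about the weights. The later ones contain the answers of the delaying strategy.

*Proof.* **Step 1: parameters and cubes.** Put
$$T=\Big\lfloor\frac{\sqrt\kappa\ln(1/\varepsilon)}{300}\Big\rfloor,\qquad N=(M+1)T,\qquad\delta=\frac{\eta}{8m\Lambda}.$$
We show that no deterministic method succeeds within $N$ calls.

Let $v_0=16/\kappa$ and $v_j=16/(\kappa Mj)$ for $j\in[M]$. Then $\eta\le v_j\le1/8$. Let $a_0=(\kappa/\nu)e$, so that $v(\langle c,a_0\rangle/\nu)\le v_0$ for every weight $c$. For $0\le k\le\bar k:=\lfloor\log_2(M+1)\rfloor$, put
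$$T_k=2^kT,\qquad\theta_k=\tfrac18(T_k+1)^{-2}\exp\big(-3T_k\sqrt{2v_{2^k-1}}\big).$$
A geometric sum gives
$$\sum_{k=0}^{\bar k}3T_k\sqrt{2v_{2^k-1}}\le\frac{12\sqrt2\,T}{\sqrt\kappa}\Big(1+\sum_{k=1}^{\bar k}\sqrt{2^{k+1}/M}\Big)\le\frac{150\,T}{\sqrt\kappa}\le\frac12\ln\frac1\varepsilon.\tag{5}$$

Consider the $m+1$ grids of open cubes of side $\delta$ in $\mathbb R^m$, shifted by $\frac{i\delta}{m+1}\mathbf 1$ for $i=0,\dots,m$. Each coordinate of a point is closer than $\delta/(2m+2)$ to the walls of at most one grid. Hence every point lies in some cube at distance at least $\delta/(2m+2)$ from its boundary. For each cube $q$, take a smooth cutoff $\chi_q:\mathbb R^m\to[0,1]$ that is compactly supported in $q$ and equals $1$ at all such points. A product of one-dimensional cutoffs has first and second derivatives bounded by a polynomial in $m/\delta$.

Keep only the cubes within $\ell_\infty$-distance $\delta$ of $C$. For each of them fix $c_q\in C$ within that distance of $q$. Then
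$$\|p-c_q\|_\infty\le2\delta\quad\text{for all }p\in q.\tag{6}$$

Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$. Choose $\Gamma$ with $6\le\Gamma\le(m\Lambda\ln(1/\varepsilon))^{O(1)}$ that bounds all of the following:

- the numbers $2\Lambda\sqrt m$, $1/\delta$, $(m+1)N$ and $8(T_k+1)^2$;
- the functions $\psi_{T_k}$ and $\|\nabla\psi_{T_k}\|$;
- the norms of the first two derivatives of $(p,s)\mapsto\chi_q(p)\omega(s)$.

Put $P=\Gamma^6$, $r_0=1/P$ and $r_{k+1}=r_k\theta_k/P$. By (5), $r_{\bar k+1}\ge P^{-2\bar k-3}\sqrt\varepsilon$. Since $\bar k=O(\ln(m\Lambda))$, Assumption 2.1 gives $P^{2\bar k+4}\le\varepsilon^{-1/2}$. Therefore
$$\varepsilon P\le r_{\bar k+1}.\tag{7}$$

**Step 2: the form of the map.** Let $p\in\mathbb R^m$ and $y\in\mathbb R^{N+(m+1)N^2}$. A *chain* $g=(q,k)$ has a vector $a_g\in\{a_0,\dots,a_M\}$ and a matrix $U_g$ with $T_k\le N$ columns. The columns of all chains together are orthonormal. The *switch* of $g$ is
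$$\sigma_{(q,0)}(x)=\chi_q(p),\qquad\sigma_{(q,k)}(x)=\chi_q(p)\,\omega\Big(\frac{\langle u,y\rangle}{r_{k-1}\theta_{k-1}}\Big)\quad(k\ge1),$$
where $u$ is the last column of $U_{(q,k-1)}$. Since $Pr_k\le1$, and $r_{k-1}\theta_{k-1}=Pr_k$ for $k\ge1$,
$$\|\nabla\sigma_g\|\le\frac\Gamma{Pr_k},\qquad\|\nabla^2\sigma_g\|\le\frac\Gamma{(Pr_k)^2}.\tag{8}$$
The hard map is
$$F(p,y)=\frac\nu2\big(\|p\|^2+\|y\|^2\big)e-\nu p+\sum_{g=(q,k)}r_k^2\,\sigma_g(x)\,\psi_{T_k}\!\big(U_g^\top y/r_k\big)\,(a_g-\nu e).\tag{9}$$
The sum runs over the chains opened in Step 3.

**Step 3: answering the queries.** A query $(p,y)$ *visits* each cube that contains $p$. For each cube $q$, number the columns of its chains $(q,0),(q,1),\dots$ consecutively. At the $i$-th visit to $q$ we do the following.

(a) If $i=jT+1$ with $j\ge1$, and fewer than $j$ weights within $\ell_\infty$-distance $4\delta$ of $c_q$ have been submitted to the delaying strategy, submit $c_q$. By induction on $j$, there are now at least $j$ such submissions.

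(b) If $i=(2^k-1)T+1$, open the chain $g=(q,k)$. For $k=0$ put $a_g=a_0$. For $k\ge1$ let $a_g$ be the answer to the latest submission within distance $4\delta$ of $c_q$.

(c) Choose column number $i$ of $q$ orthogonal to all previously chosen columns and to the $y$-parts of all queries so far, including the current one.

After the last query, choose the remaining columns of the opened chains orthogonal to the $y$-parts of all queries. At most $(m+1)N$ chains are opened, so the dimension suffices.

At most $M$ weights are submitted. To see this, assign to each submission $T$ earlier, still unassigned queries that visited its cube. At visit $jT+1$ there are $jT$ earlier visits. Any of them already assigned belongs to a submission from a cube that meets $q$. By (6), that submission lies within $4\delta$ of $c_q$, and there are at most $j-1$ such submissions. So the assignment is possible, and the number of submissions is at most $(N-1)/T<M+1$.

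The submissions counted in (a) lie within $8\delta\le\eta$ of one another. Hence (D1) applies to the submission $c_t$ used in (b), with $j_t\ge2^k-1$. Moving the weight by $7\delta$ changes $\langle c,a_g\rangle/\nu$ by at most $7\delta m\Lambda\le\eta$. Therefore, for every opened chain $g=(q,k)$,
$$v\big(\langle c,a_g\rangle/\nu\big)\le2v_{2^k-1}\qquad\text{if } c\in C,\ \|c-c_q\|_\infty\le3\delta.\tag{10}$$

The value and Jacobian of the final map (9) at a query are determined when that query is made. Chains of cubes not visited by the query vanish near it. At the $i$-th visit to $q$, the vector $y$ is orthogonal to all columns of $q$ with number at least $i$. So the switches of chains of $q$ opened later vanish near the query. By the support property of $\nabla\psi_{T_k}$, the chains already opened contribute only through columns with number at most $i$.

**Step 4: the map belongs to the class.** Complete the play arbitrarily to length $M$, and let $c^*$ be given by (D2). The set $H(c^*)$ also contains the $\eta$-balls around $\nu e$ and $a_0$, because these two vectors are $2e$ and $\frac\kappa2e$ in some order.

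For a unit vector $h=(h_p,h_y)$, differentiating (9) gives
$$D^2F(x)[h,h]=\nu e+\sum_g\tau_g(a_g-\nu e)+R,\qquad\tau_g=\sigma_g\,\nabla^2\psi_{T_k}[U_g^\top h_y,U_g^\top h_y].$$
The remainder $R$ collects the terms in which a switch is differentiated. By (8), $\|R\|_e\le3\Gamma^4/P\le\eta/2$.

By (4) and orthonormality, the positive parts of the $\tau_g$ sum to at most $1$, and the negative parts to at most $\delta$. Dropping the negative parts changes the sum by at most $2\Lambda\delta\le\eta/2$. Thus $D^2F(x)[h,h]$ lies within $\eta$ of the convex hull of $\nu e,a_0,\dots,a_M$, and so it lies in $H(c^*)$. By Taylor's formula, every curvature vector is an average of such vectors. Hence $F\in\mathcal F_Z(\kappa,\Lambda)$.

**Step 5: no query is $\varepsilon$-stationary.** From (8) and (9) we get $G_F\le\nu\sqrt m+1\le P$. Suppose that a query $x=(p,y)$ and a weight $c$ satisfy $\|\nabla f_c(x)\|\le\varepsilon G_F$. By (7), $\|\nabla f_c(x)\|\le r_{\bar k+1}$.

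The $p$-part of this gradient is $\nu(p-c)$, up to an error of norm at most $\Gamma^4/P$. Therefore $\|p-c\|\le\delta$. Take a cube $q$ with $\chi_q(p)=1$. It is one of the cubes we kept, and $\|c-c_q\|_\infty\le3\delta$ by (6).

Let $g=(q,k)$ be a chain opened by the time of this query, and suppose $\sigma_g(x)=1$. Put $z=U_g^\top y/r_k$ and $\rho=\langle c,a_g\rangle/\nu$. Then
$$U_g^\top\nabla_yf_c(x)=\nu r_k\big[z+(\rho-1)\nabla\psi_{T_k}(z)\big]+R',$$
where $R'$ comes from the switch of $(q,k+1)$, if that chain is present. By (8), $\|R'\|\le r_{k+1}\Gamma^3/P\le r_{k+1}$. It follows that
$$\|z+(\rho-1)\nabla\psi_{T_k}(z)\|\le2r_{k+1}/r_k\le\theta_k.$$
By (10) and Lemma 4.2, $|z_{T_k}|>\theta_k$. In particular, the switch of the next chain of $q$ equals $1$ at $x$.

Since $\sigma_{(q,0)}(x)=1$, induction shows that $z_{T_k}\ne0$ for the most recently opened chain of $q$. But the last column of that chain is orthogonal to $y$ by (c). This contradiction shows that more than $N$ calls are needed, which proves the theorem. ∎

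## 5 Optimal complexity for VOPs with general order cones

### 5.1 Imbalanced curvature

The bound of Theorem 3.1 is optimal for every cone, including its logarithmic factor.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds and $\Lambda\ge m^2$. For every order cone $K\subset\mathbb R^m$ and every $e\in\operatorname{int}K$,*
$$\mathcal N(\kappa,\Lambda,\varepsilon)\asymp m\ln\Lambda\cdot\sqrt\kappa\,\ln(1/\varepsilon).$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take $\nu=\kappa/2$. Maintain intervals $I_1,\dots,I_{m-1}$, initially equal to $[0,1/m]$, and treat them cyclically.

Suppose $c_t$ is submitted when the current interval $I_i$ has length $w$ and midpoint $s$. Choose $\sigma=\pm1$ with $\sigma(c_{t,i}-s)\le0$, and answer
$$a_t=\frac{8\sigma}w\big(\mathbf 1_{\{i\}}-se\big).$$
Replace $I_i$ by its outer quarter $\{u:w/4\le\sigma(u-s)\le w/2\}$. Continue as long as $w\ge32/\Lambda$.

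Condition (D1) holds because $\langle c_t,a_t\rangle\le0$. By (1), $\|a_t\|_e\le16/w\le\Lambda/2$. There is a $c^*\in\Delta_m\subset C$ whose first $m-1$ coordinates lie in the final intervals. It satisfies $2\le\langle c^*,a_t\rangle\le4$ for all $t$, so (D2) holds. The length of the strategy is
$$M=(m-1)\big(1+\lfloor\log_4(\Lambda/(32m))\rfloor\big)\asymp m\ln\Lambda.$$
Now apply Theorem 4.1. ∎

### 5.2 Balanced curvature and the geometry of the base

When all scalarizations share the smoothness bound $\kappa$, the price depends on the shape of $C$.

**Definition 5.1.** For $\gamma\in(0,1]$, let $\mathfrak M(\gamma)$ be the largest $M$ for which some rule answers any weights $c_1,\dots,c_M$, one at a time, with vectors $b_1,\dots,b_M$ such that
$$\|b_t\|_e\le1,\qquad\langle c_t,b_t\rangle\le0,\qquad\max_{c^*\in C}\min_{t\in[M]}\langle c^*,b_t\rangle\ge\gamma.$$

This is the convex feasibility problem on $C$ with a separation oracle of margin $\gamma$. The volume argument of Theorem 3.1, applied to $c^*+\frac\gamma4(C-c^*)$, gives $\mathfrak M(\gamma)\le3m\ln(4/\gamma)$.

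**Theorem 5.2.** *Suppose that Assumption 2.1 holds with $\Lambda=\kappa$. For every order cone,*
$$1+\mathfrak M(4/\kappa)\ \lesssim\ \mathcal P(\kappa,\kappa,\varepsilon)\ \lesssim\ 1+\mathfrak M\big(1/(4\kappa)\big).$$

*Proof.* For the upper bound, put $\gamma=1/(4\kappa)$. A game of perfect information with finitely many rounds is determined. Hence some rule for proposing weights admits no sequence of $\mathfrak M(\gamma)+1$ valid answers. Use this rule in Algorithm 2 with test constants $(1/2,\kappa)$. Since $\|a_t\|_e\le\kappa$, every witness has $\langle c_t,a_t\rangle<1/2$. Thus $b_t=(a_t-e/2)/(2\kappa)$ is a valid answer with margin $\gamma$. So at most $\mathfrak M(\gamma)$ tests fail.

For the lower bound, take a rule of length $M=\mathfrak M(4/\kappa)\le m\kappa$, and put $a_t=\frac\kappa2b_t$. Then $\langle c_t,a_t\rangle\le0$, $\|a_t\|_e\le\kappa/2$ and $\langle c^*,a_t\rangle\ge2$. This is a delaying strategy with $\nu=\kappa/2$, and Theorem 4.1 applies. ∎

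**Example 5.1.** For the second-order cone in its usual coordinates, with $e=(1,0)$, the base is $C=\{(1,u):\|u\|\le1\}$. An answer $b_t=(\beta_t,w_t)$ to $(1,u_t)$ has $\|w_t\|\le1$ and $\langle u^*-u_t,w_t\rangle\ge\gamma$. Start at $u_1=0$, and let $u_{t+1}$ be the projection of $u_t+\gamma w_t$ onto the ball. Each step reduces $\|u_t-u^*\|^2$ by at least $\gamma^2$, so $\mathfrak M(\gamma)\le\gamma^{-2}$. Answering with signed coordinate vectors gives $\mathfrak M(\gamma)\ge\min\{m-1,\lfloor\gamma^{-2}\rfloor\}$. Under the hypotheses of Theorem 5.2, the complexity is therefore $\Theta(\kappa^{5/2}\ln(1/\varepsilon))$ whenever $m>\kappa^2$.

## 6 Optimal complexity for VOPs with the Pareto cone

In this section $K=\mathbb R^m_+$, $e=\mathbf 1$, $C=\Delta_m$ and $\|\cdot\|_e=\|\cdot\|_\infty$. The optimal rules for Algorithm 2 are explicit and need no centroids. The first two are multiplicative updates in the style of Littlestone (1988). The third uses the potential of Audibert and Bubeck (2010).

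### 6.1 Nonconvex objectives

**Theorem 6.1.** *Suppose that Assumption 2.1 holds with $\Lambda=\kappa$ and $m\ge\kappa^3$. Then*
$$\mathcal N(\kappa,\kappa,\varepsilon)\asymp\kappa^{5/2}\ln m\,\ln(1/\varepsilon).$$

*Proof.* By Theorem 5.2 it suffices to estimate $\mathfrak M$.

For the upper bound, propose weights proportional to $w_i=\prod_{s<t}(1+\gamma b_{s,i}/2)$. The sum of the $w_i$ never exceeds $m$. In each round, $\sum_ic_i^*\ln w_i$ grows by at least $\gamma^2/2-\gamma^2/4$. Hence $\mathfrak M(\gamma)\le4\gamma^{-2}\ln m$.

For the lower bound, let $k=\lfloor\kappa^2/64\rfloor$, $k'=400k$ and $h=\lfloor\log_2(m/k')\rfloor\asymp\ln m$. We use the standard Kashin-type fact that some $W\in\{\pm1\}^{k\times k'}$ satisfies
$$\|W^\top u\|_1\ge\tfrac{k'}2\|u\|\qquad\text{for all }u\in\mathbb R^k.$$
Indeed, take independent random signs. For unit $u$, Khintchine's inequality gives $\mathbb E\|W^\top u\|_1/k'\ge1/\sqrt2$. Symmetrization and contraction bound the expected uniform deviation from this mean by $4\sqrt{k/k'}=1/5$ (Ledoux and Talagrand, 1991, Chapters 4 and 6). Comparing support functions, we see that $\frac1{k'}W[-1,1]^{k'}$ contains the Euclidean ball of radius $1/2$.

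Index $k'2^h$ of the objectives by pairs $(i,\zeta)\in[k']\times\{\pm1\}^h$. For $(s,l)\in[k]\times[h]$, let $b^{s,l}$ have entries $W_{si}\zeta_l$, and zeros at the remaining objectives. Answer with these $kh$ vectors in turn, choosing signs $\sigma_{s,l}$ so that $\langle c_t,\sigma_{s,l}b^{s,l}\rangle\le0$.

For each $l$ there is $\vartheta^l\in[-1,1]^{k'}$ with $\frac1{k'}W\vartheta^l=\sigma_{\cdot,l}/(2\sqrt k)$. Let $c^*$ be the distribution under which $i$ is uniform and, given $i$, the $\zeta_l$ are independent with means $\vartheta^l_i$. Then
$$\langle c^*,\sigma_{s,l}b^{s,l}\rangle=\frac1{2\sqrt k}\ge\frac4\kappa .$$
Thus $\mathfrak M(4/\kappa)\ge kh\asymp\kappa^2\ln m$. ∎

### 6.2 Convex objectives

**Theorem 6.2.** *Suppose that Assumption 2.1 holds with $\Lambda=\kappa$. Then*
$$\min\{\sqrt m,\kappa\}\ \lesssim\ \mathcal P_K(\kappa,\kappa,\varepsilon)\ \lesssim\ \min\{\sqrt m,\kappa\ln m\}.$$
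*In particular, $\mathcal N_K(\kappa,\kappa,\varepsilon)\asymp\sqrt{m\kappa}\,\ln(1/\varepsilon)$ if $m\le\kappa^2$.*

*Proof.* Every curvature vector lies in $[0,\kappa]^m$ and has an entry at least $1$. So Test$(\mathbf 1/m,1/m,\kappa)$ succeeds, which gives the upper bound $\sqrt m$.

Alternatively, use the test constants $(1/2,\kappa)$ and weights proportional to $w_i=\prod_{s<t}(1+a_{s,i}/\kappa)$. A failure increases $\ln\sum_iw_i$ by at most $1/(2\kappa)$. It increases $\sum_ic_i^*\ln w_i$ by at least $(\ln2)/\kappa$. Hence at most $6\kappa\ln m$ tests fail.

For the lower bound, let $\nu=\kappa/2$ and $M=\lfloor\frac14\min\{\sqrt m,\kappa\}\rfloor$. If $M=0$, use the empty strategy. Otherwise keep counters $n_1,\dots,n_m$, initially zero. Call $i$ *eligible* in round $t$ if $c_{t,i}\le1/m+2t\eta$. Some index is always eligible, and eligibility implies $c_{t,i}\le2/m$. Choose an eligible $i$ with the largest counter, increase $n_i$ by one, and answer
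$$a_t=\frac{2M}{n_i}\mathbf 1_{\{i\}}+\eta e.$$

Consider the $j_t$ rounds counted in (D1). Their weights are within $2\eta$ of one another. So the index chosen in one of them is eligible in the next, and the selected counter increases each time. Thus $n_i\ge j_t$ in round $t$. Since $m\ge16M^2$,
$$\langle c_t,a_t\rangle\le\frac{4M}{mj_t}+\eta\le\frac1{Mj_t},$$
which gives (D1).

Let $c^*$ be the vector of final counters divided by $M$. Then $\langle c^*,a_t\rangle\ge2$ and $a_t\in[\eta,\kappa/2+\eta]^m$ for all $t$. This gives (D2), and Theorem 4.1 applies. ∎

**Remark 6.1.** For at most $\kappa^2$ convex objectives with a common smoothness bound, equal weights are thus optimal in the worst case, up to a constant.

### 6.3 Strongly convex objectives

We return to strongly convex, smooth objectives, for which Chen et al. (2024a) define their condition number. On $\mathcal F_{e+K}(\kappa,\Lambda)$ it is at most $\Lambda$, and its infimum over enlarged cones is at most $\kappa$.

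**Theorem 6.3.** *Under Assumption 2.1,*
$$\mathcal N_{e+K}(\kappa,\Lambda,\varepsilon)\asymp\min\{\sqrt\Lambda,\ m\sqrt\kappa\}\,\ln(1/\varepsilon).$$

*Proof.* For any weight $c$, Test$(c,1,\Lambda)$ succeeds. This gives the upper bound with $\sqrt\Lambda$.

For the other upper bound, use the test constants $(1,8\kappa)$. Put $\gamma=1/(4\sqrt{2m})$, let $b=\frac\gamma\kappa\sum_{s<t}a_s$, and define
$$\Phi(b)=\max_{\lambda<\min_ib_i}\Big[\lambda-\sum_i\frac1{b_i-\lambda}\Big].$$
At the maximizer, the numbers $\pi_i=(b_i-\lambda)^{-2}$ sum to one. The set $I=\{i:\pi_i\ge1/(2m)\}$ carries at least half of this mass. Propose the restriction of $\pi$ to $I$, normalized to be a weight.

A witness has $\langle c_t,a_t\rangle>8\kappa$. So the increments $w_i=\gamma a_{t,i}/\kappa\ge0$ satisfy $\sum_{i\in I}\pi_iw_i>4\gamma$. Keeping $\lambda$ fixed, we see that $\Phi$ increases by at least
$$\sum_{i\in I}\frac{\pi_iw_i}{1+w_i\sqrt{\pi_i}}\ge\frac12\sum_{i\in I}\min\{\pi_iw_i,\sqrt{\pi_i}\}\ge\frac12\min\Big\{4\gamma,\frac1{\sqrt{2m}}\Big\}=2\gamma.$$
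Initially $\Phi(0)=-2\sqrt m$. After $M$ failures, $\Phi(b)\le\min_ib_i\le\langle c^*,b\rangle\le M\gamma$. Hence $M\le2\sqrt m/\gamma<12m$.

For the lower bound, let $\nu=2$ and $M=\lfloor\frac12\min\{m,\sqrt{\Lambda/\kappa}\}\rfloor$. As before, we may assume $M\ge1$. Initially no objective is marked. In round $t$, mark the $\lfloor m/(2M)\rfloor\ge m/(4M)$ unmarked objectives with the largest entries in $c_t$. Answer with the vector $a_t$ that equals $\Lambda/2$ on marked objectives and $2$ on the others. At most half of the objectives are ever marked, so (D2) holds with $c^*$ an unmarked vertex of the simplex.

We claim that after round $t$ the marked objectives have $c_t$-mass at least $j_t/(16M)$. This is clear if their mass is at least $1/2$. Otherwise, consider any round $s$ counted in $j_t$. The objectives then unmarked had $c_s$-mass at least $1/2-m\eta$. So that round marked objectives of $c_t$-mass at least $1/(8M)-2m\eta\ge1/(16M)$, which proves the claim.

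Since $\Lambda\ge4M^2\kappa$, we obtain
$$\frac{\langle c_t,a_t\rangle}\nu\ge\frac{\Lambda j_t}{64M}\ge\frac{\kappa Mj_t}{16}.$$
This is (D1), and Theorem 4.1 completes the proof. ∎

**Remark 6.2.** On this class, searching for a larger cone improves the order of the worst-case complexity exactly when $\Lambda/\kappa$ is large compared with $m^2$. In the lower bound the good scalarization is a single objective. So when $\Lambda\ge m^2\kappa$, no deterministic method beats trying the objectives one after another by more than a constant factor, even though every call returns all their gradients.

## 7 Conclusions

One well-conditioned scalarization is enough for a linear rate to stationarity in smooth vector optimization, even when it is unknown and the others are nonconvex. This makes the cone enlargement suggested by Chen et al. (2024a) available without prior knowledge of the larger cone, provided descent in the original order is given up. Under Assumption 2.1, the cost of finding the weights multiplies the optimal scalar complexity, and we have determined the factor in the regimes listed in Section 1.

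The lower bounds concern deterministic methods, and the model counts only oracle calls. It remains open whether randomization lowers the price, and how the price behaves at lower accuracy. A factor $\ln m$ also remains in Theorem 6.2 when $m>\kappa^2$.
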